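# Estimating cell-type-specific gene co-expression networks at the optimal rate without knowing the cell type proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

A bulk tissue sample mixes several cell types, each with its own gene co-expression network. Su, Zhang and Zhao showed that $\ell_q$-sparse networks can be estimated from $n$ bulk samples of $p$ genes at the spectral-norm rate $s_p(\log p/n)^{(1-q)/2}$, provided that the cell type proportions are known exactly. We show that this rate can be reached with no proportions, reference profiles, marker genes or pure samples. Suppose that the compositions vary in a nondegenerate way, that an unknown set of $d$ genes distinguishes the mean profiles, and that the correlation matrices have spectral norm at most $\Lambda\le s_p$. An estimator computable in $O(np^2)$ time then recovers all networks, up to relabeling, at the rate $s_p(\log p/n+\Lambda/d)^{(1-q)/2}$. When proportions with mean squared error $\delta^2$ are supplied, the same rate holds with $\delta^2$ in place of $\Lambda/d$, which answers a question of those authors. Both results need only four moments and allow $\log p=o(n)$ in place of $o(n^{1/3})$. Both rates are minimax optimal over the moment model, the first even among estimators that know the mean profiles.

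**Keywords:** bulk RNA-seq; gene co-expression networks; joint diagonalization; minimax rate; reference-free deconvolution; sparse covariance estimation.

## 1 Introduction

Correlations between genes are widely used to find shared regulation and disease pathways. In bulk RNA-seq data they are hard to interpret. They average over cell types, and they also reflect changes in composition from one sample to the next. It is therefore desirable to recover a separate correlation matrix for each cell type.

Su et al. (2024) proposed `CSNet` for this purpose. It regresses products of centered expression levels on squared cell type proportions and thresholds the resulting correlations. Their main theorem (Theorem 5.1 in the preprint, whose numbering we use) gives the spectral-norm rate $s_p(\log p/n)^{(1-q)/2}$ for sub-exponential expression levels when $\log p=o(n^{1/3})$. The theorem requires the true proportions. In applications these are inferred from the same bulk data and an external reference (Newman et al., 2019), and Su et al. left the theory for inaccurate proportions as an open problem.

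The closest subsequent work is Cai et al. (2024). Given the mean profiles of $d$ signature genes and networks of bounded degree, they establish asymptotic normality of estimated proportions. From this they argue that a single covariance entry is perturbed by $O_p(d^{-1/2})$. Xie et al. (2022) study inference on proportions with a noisy reference, and Kim and Zhang (2024) extend the moment regression to many observed covariates. Reference-free deconvolution usually locates the cell types through genes expressed in only one type, or through similar geometric conditions (Donoho and Stodden, 2003; Zaitsev et al., 2019). For latent factor models, Fan et al. (2013) threshold at the level $\sqrt{\log p/n}+p^{-1/2}$. Their factors are pervasive, and they estimate a single residual covariance matrix, so the factors need not be identified. We are not aware of a spectral-norm guarantee for cell-type-specific networks with unknown proportions, or of a lower bound on the cost of not knowing them.

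In this paper we determine that cost. With no information on the proportions, the minimax rate is

$$s_p\left(\frac{\log p}{n}+\frac{\Lambda}{d}\right)^{(1-q)/2}.$$

Here $d$ counts the genes that distinguish the mean profiles and $\Lambda\le s_p$ bounds the spectral norms of the networks. The known-proportion rate is thus attainable exactly when $d\log p\gtrsim n\Lambda$. The $d$ genes need not be known and may form a vanishing fraction of all genes. We also find the minimax rate when inaccurate proportions are supplied. With exact proportions, that result gives the rate of Su et al. under weaker conditions on the tails and the dimension.

The method rests on the fact that the bulk mean is linear in the proportions, while the bulk covariance is a *diagonal* quadratic form in them. The mean determines the proportions up to a linear map, and we choose the map that makes the covariance diagonal. This choice is ambiguous when two cell types have proportional covariance matrices. Such types have the same correlation matrix, however, so no separation between networks is needed.

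Several of our tools have precedents. Identification through changing variances appears in Pham and Cardoso (2001) and Rigobon (2003), and the underlying algebra is that of three-way decompositions (Leurgans et al., 1993). Joint diagonalization without eigenvalue gaps is studied by He and Kressner (2024) and Sutton (2024); we prove a deterministic version that is uniform over $p^2$ matrices. Clipping under moment conditions is standard (Avella-Medina et al., 2018; Fan et al., 2021), as is the analysis of thresholding (Bickel and Levina, 2008; Rothman et al., 2009). Our gene selection combines pivoted elimination with the column truncation used in sparse principal component analysis (Chan et al., 2016).

Section 2 describes the model and the estimators, and Section 3 states the upper and lower bounds. Section 4 discusses limitations. All proofs are in the supplement.

## 2 Model and Estimation

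### 2.1 Problem formulation

Write $[m]=\{1,\dots,m\}$, and let $\|\cdot\|$ be the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_{\max}$ the largest absolute entry. The number of cell types $K\ge2$ is fixed, and $p\ge2$. We observe

$$x_i=\sum_{k=1}^K\pi_{ik}x_i^{(k)}\in\mathbb R^p,\qquad i\in[n],\tag{1}$$

where $\pi_i=(\pi_{i1},\dots,\pi_{iK})^\top$ is a nonrandom point of the probability simplex. The profiles $x_i^{(k)}$ are mutually independent, with mean $\mu^{(k)}$, covariance matrix $\Sigma^{(k)}=(\sigma^{(k)}_{jj'})$ and correlation matrix $R^{(k)}$. Apart from these two moments, their laws may change with $i$. We call this the moment model; it includes identically distributed profiles.

Let $M=(\mu^{(1)},\dots,\mu^{(K)})$ have rows $\mu_j^\top$, and put $D_{jj'}=\mathrm{diag}(\sigma^{(1)}_{jj'},\dots,\sigma^{(K)}_{jj'})$. Then

$$\mathbb E x_{ij}=\pi_i^\top\mu_j,\qquad \mathrm{Cov}(x_{ij},x_{ij'})=\pi_i^\top D_{jj'}\pi_i.\tag{2}$$

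The targets are $R^{(1)},\dots,R^{(K)}$. If only the $x_i$ are observed, they are defined up to a permutation.

### 2.2 Estimating $R^{(k)}$ with inaccurate proportions

Let $\psi_t$ clip each coordinate to $[-t,t]$. Put $\bar x_i=\psi_\tau(x_i)$ with $\tau=\gamma(n/\log p)^{1/4}$, where $\gamma$ is the moment bound in Assumption 1 below. Given a set of samples $I$, covariates $f_i\in\mathbb R^K$ and a linear space $\mathcal V$ of symmetric $K\times K$ matrices, define

$$
\begin{aligned}
\hat\beta_j&=\arg\min_{\beta}\sum_{i\in I}(\bar x_{ij}-f_i^\top\beta)^2,\qquad \hat z_{ij}=\bar x_{ij}-f_i^\top\hat\beta_j,\\
\hat T_{jj'}&=\arg\min_{T\in\mathcal V}\sum_{i\in I}(\hat z_{ij}\hat z_{ij'}-f_i^\top Tf_i)^2.
\end{aligned}\tag{3}
$$

If approximate proportions $\tilde\pi_i$ are supplied, take $I=[n]$, $f_i=\tilde\pi_i$ and $\mathcal V$ the diagonal matrices. Let $\hat\sigma^{(k)}_{jj'}$ be the $k$th diagonal entry of $\hat T_{jj'}$, and set

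$$\hat R^{(k)}_{jj'}=\hat\sigma^{(k)}_{jj'}\big/\big(\hat\sigma^{(k)}_{jj}\hat\sigma^{(k)}_{j'j'}\big)^{1/2}.\tag{4}$$

The final estimate is $\mathcal T_\lambda(\hat R^{(k)})$. The rule $\mathcal T_\lambda$ acts entrywise, vanishes on $[-\lambda,\lambda]$ and satisfies $|\mathcal T_\lambda(t)-t|\le\lambda$. Hard, soft and SCAD thresholding all qualify. With SCAD, this is `CSNet` applied to clipped data.

### 2.3 Estimating $R^{(k)}$ with no proportions

Call $w\in\mathbb R^p$ a *panel* if it has exactly $d$ nonzero entries, each equal to $\pm1/d$. Let $\mathcal W$ be the set of panels, and let $e_j$ denote a coordinate vector. The *spread* of a symmetric matrix is its largest eigenvalue minus its smallest.

**Algorithm 1.**

*Step 1: select gene panels.* Assign each sample to $I_1$ or $I_2$ by a fair coin. Let $\hat G_1=|I_1|^{-1}\sum_{i\in I_1}\bar x_i\bar x_i^\top$. For $k=1,\dots,K$, set

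$$(j_k,w_k)\in\arg\max_{j\in[p],\,w\in\mathcal W}e_j^\top\hat G_kw,\qquad \hat G_{k+1}=\hat G_k-\frac{\hat G_kw_kw_k^\top\hat G_k}{w_k^\top\hat G_kw_k}.\tag{5}$$

*Step 2: regress on the panel scores.* With $W=(w_1,\dots,w_K)$, compute (3) for $I=I_2$, $f_i=\psi_\gamma(W^\top x_i)$ and $\mathcal V$ the space of all symmetric matrices.

*Step 3: separate the cell types.* Put $\hat T_0=p^{-1}\sum_j\hat T_{jj}$ and $\hat S_{jj'}=\hat T_0^{-1/2}\hat T_{jj'}\hat T_0^{-1/2}$. Starting from $\mathbb R^K$, split each subspace of dimension at least two as follows:

1. Compress every $\hat S_{jj'}$ to the subspace, and choose a compression of largest spread.
2. Cut its ordered eigenvalues at the largest consecutive gap.
3. Replace the subspace by the spans of the two groups of eigenvectors.

This ends with $K$ orthogonal lines, spanned by unit vectors $o_1,\dots,o_K$.

*Step 4: threshold.* Put $\hat\sigma^{(k)}_{jj'}=o_k^\top\hat S_{jj'}o_k$, apply (4), and return $\mathcal T_\lambda(\hat R^{(k)})$.

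Ties are broken arbitrarily. Both procedures return identity matrices if an operation is undefined, which does not happen on the events used in our proofs.

### 2.4 Time complexity and parameter tuning

The maximum in (5) is found by averaging the $d$ largest absolute entries of each row. All gene pairs share one design in (3), and Step 3 involves only $K\times K$ matrices. For fixed $K$, Algorithm 1 therefore takes $O(np^2)$ operations, the order needed to form a sample covariance matrix.

The inputs are $K$, $\gamma$, $d$ and $\lambda$. Conservative choices remain valid: $\gamma$ may be any upper bound, and the theorems cover every sufficiently large $\lambda$. If panels of size $d'\le d$ are used, the guarantee holds with $d'$ in place of $d$.

## 3 Theoretical Properties

We now give non-asymptotic error bounds for both estimators, followed by matching lower bounds. Three features make the analysis differ from the case of known proportions. The covariate errors in (3) may depend on the responses, the panels are chosen from the data, and the directions $o_k$ need not be consistently estimable. We begin with the conditions.

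**Assumption 1.** *There are constants $\gamma,\sigma_0>0$ such that $\mathbb E(x^{(k)}_{ij})^4\le\gamma^4$ and $\sigma^{(k)}_{jj}\ge\sigma_0^2$ for all $i,j,k$.*

The sub-exponential bound $\|x_{ij}^{(k)}\|_{\psi_1}\le\gamma_0$ of Su et al. implies the first condition with $\gamma=4\gamma_0$. The second is implicit in their result, whose constants depend on the smallest variance.

**Assumption 2.** *For some $q\in[0,1)$ and all $k$, $R^{(k)}\succ0$, $\max_{j'}\sum_j|R^{(k)}_{jj'}|^q\le s_p$ and $\|R^{(k)}\|\le\Lambda$.*

Here $0^0=0$, and $s_p$ and $\Lambda$ may grow. The sparsity bound implies $\|R^{(k)}\|\le s_p$, so the choice $\Lambda=s_p$ gives exactly the class used by Su et al.

**Assumption 3.** *For a constant $\phi>0$, the matrices $(n^{-1}\sum_i\pi_{ik}\pi_{il})_{k,l}$ and $(n^{-1}\sum_i\pi_{ik}^2\pi_{il}^2)_{k,l}$ have all eigenvalues at least $\phi$.*

This is the design condition of Su et al. When no proportions are supplied, we use the following instead.

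**Assumption 4.** *There are constants $\phi,\theta>0$ such that*

*(a) $n^{-1}\sum_i(\pi_i^\top T\pi_i)^2\ge\phi\|T\|_F^2$ for all symmetric $T$;*

*(b) $d^{-1}\sum_{j\in J}\mu_j\mu_j^\top\succeq\theta I_K$ for some unknown $J\subseteq[p]$ with $|J|=d$.*

Part (a) implies Assumption 3. It holds with high probability for proportions drawn from any fixed density on the simplex, and it cannot be weakened to Assumption 3; see Section A1.6. Part (b) allows every gene to be expressed in every cell type.

In the upper bounds, $A>0$ is arbitrary, and $c,C,C_0$ are positive constants depending only on $K,\gamma,\sigma_0,\phi,\theta$ and $A$.

**Theorem 3.1.** *Suppose that Assumptions 1, 2 and 4 hold and that*

$$\epsilon=\left(\frac{\log p}{n}+\frac{\Lambda}{d}\right)^{1/2}\le c.$$

*With probability at least $1-Cp^{-A}$, the outputs of Algorithm 1 can be numbered so that $\max_k\|\hat R^{(k)}-R^{(k)}\|_{\max}\le C_0\epsilon$. On this event, for every $\lambda\ge2C_0\epsilon$ and $k\in[K]$,*

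$$\|\mathcal T_\lambda(\hat R^{(k)})-R^{(k)}\|\le3s_p\lambda^{1-q},\qquad \frac1p\|\mathcal T_\lambda(\hat R^{(k)})-R^{(k)}\|_F^2\le9s_p\lambda^{2-q}.\tag{6}$$

*Moreover, every zero entry of $R^{(k)}$ is estimated as zero, and every entry larger than $3\lambda/2$ in absolute value is estimated with the correct sign.*

When $d\log p\gtrsim n\Lambda$, we may take $\lambda\asymp\sqrt{\log p/n}$. The convergence rate and edge selection of Su et al. are then obtained from the bulk data alone.

If no two covariance matrices are proportional, the proportions can be recovered too. Put $\bar\sigma_k=p^{-1}\mathrm{tr}\,\Sigma^{(k)}$ and

$$\Delta_{\min}=\min_{k\ne l}\|\Sigma^{(k)}/\bar\sigma_k-\Sigma^{(l)}/\bar\sigma_l\|_{\max}.$$

For $i\in I_2$ let $g_{ik}=o_k^\top\hat T_0^{1/2}f_i$. Let $\hat a$ minimize $\sum_{i\in I_2}(1-a^\top g_i)^2$, and set $\hat\pi_{ik}=\hat a_kg_{ik}$.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, suppose also that $\epsilon\le c\Delta_{\min}$. With probability at least $1-Cp^{-A}$ and with the same numbering, $|I_2|^{-1}\sum_{i\in I_2}\|\hat\pi_i-\pi_i\|^2\le C\epsilon^2/\Delta_{\min}^2$.*

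The next theorem treats supplied proportions and does not use Assumption 4.

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold. Let $\tilde\pi_1,\dots,\tilde\pi_n$ be random points of the simplex, depending on the data in any way, and put $\mathrm{MSE}=n^{-1}\sum_i\|\tilde\pi_i-\pi_i\|^2$. Let $\delta\ge0$ and $\epsilon=(\log p/n+\delta^2)^{1/2}\le c$. With probability at least $1-Cp^{-A}-\mathbb P(\mathrm{MSE}>\delta^2)$, the estimator of Section 2.2 satisfies all conclusions of Theorem 3.1, without relabeling.*

Taking $\tilde\pi_i=\pi_i$ and $\delta=0$ gives the rate in Theorem 5.1 of Su et al. Four moments replace sub-exponential tails, and $\log p\le c^2n$ replaces $\log p=o(n^{1/3})$.

For the lower bounds, we use the loss

$$\ell(\hat R,R)=\min_\varsigma\max_k\|\hat R^{(\varsigma(k))}-R^{(k)}\|,$$

where $\varsigma$ ranges over permutations. We consider two problems.

- **Problem U.** Assumptions 1, 2 and 4 hold. The estimator sees $x_1,\dots,x_n$ and is also given $M$ and $J$. Put $\delta^2=\Lambda/d$.
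- **Problem S.** Assumptions 1–3 hold. The estimator sees $(x_i,\tilde\pi_i)_{i\in[n]}$, and $\mathbb P(\mathrm{MSE}>\delta^2)\le0.01$.

**Theorem 3.3.** *Fix $\alpha\in(0,1)$. There are $\gamma_K,\phi_K>0$ depending on $K$, and $c,c'>0$ depending on $K$ and $\alpha$, with the following property. Let $\gamma\ge\gamma_K$, $\sigma_0\le1$, $\phi\le\phi_K$, $\theta\le1/(2K)$, $d\le p$ and $2\le\Lambda\le s_p$. Suppose that $\epsilon=(\log p/n+\delta^2)^{1/2}\le c$ and*

$$s_p\epsilon^{1-q}\le\Lambda,\qquad s_p\epsilon^{-q}\le p^{1-\alpha}.\tag{7}$$

*Then, in each of Problems U and S,*

$$\inf_{\hat R}\ \sup\ \mathbb P\{\ell(\hat R,R)\ge c's_p\epsilon^{1-q}\}\ge1/6,$$

*where the supremum is over the models of that problem. If it is restricted to models with $\|x^{(k)}_{ij}\|_{\psi_1}\le\gamma_K$, the bound holds with $c'\Lambda\delta$ in place of $c's_p\epsilon^{1-q}$.*

The first condition in (7) is automatic when $\Lambda=s_p$. If it fails, the identity matrix already has error at most $\Lambda$. The second condition says that each row has polynomially fewer than $p$ entries above the noise level.

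Theorems 3.1 and 3.2 are therefore minimax optimal in this range. In particular, an exact reference matrix $M$ does not improve the rate. For exactly sparse networks, with $q=0$ and $\Lambda=s_p$, the extra term $s_p\delta$ is unavoidable even with sub-exponential tails. The term involving $\log p/n$ agrees with the single-population rate of Cai and Zhou (2012).

## 4 Discussion

Known proportions are unnecessary for rate-optimal network estimation once $d\log p\gtrsim n\Lambda$. External information is still needed to attach biological names to the recovered networks.

Our results have some limitations. The constants deteriorate rapidly with $K$, the thresholds depend on model constants, and we have not studied numerical performance. We retain independence between cell types, which is what makes the form in (2) diagonal. Finally, the lower bound involving $\delta$ uses profiles whose higher moments change across samples. Whether this term can be reduced for identically distributed or Gaussian profiles remains open. The upper bounds cover both cases.

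## References

Avella-Medina, M., Battey, H. S., Fan, J., and Li, Q. (2018), "Robust estimation of high-dimensional covariance and precision matrices," *Biometrika*, 105, 271–284.

Bickel, P. J. and Levina, E. (2008), "Covariance regularization by thresholding," *The Annals of Statistics*, 36, 2577–2604.

Cai, B., Zhang, J., Li, H., Su, C., and Zhao, H. (2024), "Statistical inference of cell-type proportions estimated from bulk expression data," *Journal of the American Statistical Association*, 119, 2521–2532; arXiv:2209.04038.

Cai, T. T. and Zhou, H. H. (2012), "Optimal rates of convergence for sparse covariance matrix estimation," *The Annals of Statistics*, 40, 2389–2420.

Chan, S. O., Papailiopoulos, D., and Rubinstein, A. (2016), "On the approximability of sparse PCA," *Conference on Learning Theory*.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016), "Sub-Gaussian mean estimators," *The Annals of Statistics*, 44, 2695–2725.

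Donoho, D. and Stodden, V. (2003), "When does non-negative matrix factorization give a correct decomposition into parts?" *Advances in Neural Information Processing Systems*, 16.

Fan, J., Liao, Y., and Mincheva, M. (2013), "Large covariance estimation by thresholding principal orthogonal complements," *Journal of the Royal Statistical Society, Series B*, 75, 603–680.

Fan, J., Wang, W., and Zhu, Z. (2021), "A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery," *The Annals of Statistics*, 49, 1239–1266.

He, H. and Kressner, D. (2024), "Randomized joint diagonalization of symmetric matrices," *SIAM Journal on Matrix Analysis and Applications*, 45; arXiv:2212.07248.

Kim, R. and Zhang, J. (2024), "High-dimensional covariance regression with application to co-expression QTL detection," arXiv:2404.02093.

Leurgans, S. E., Ross, R. T., and Abel, R. B. (1993), "A decomposition for three-way arrays," *SIAM Journal on Matrix Analysis and Applications*, 14, 1064–1083.

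Newman, A. M., et al. (2019), "Determining cell type abundance and expression from bulk tissues with digital cytometry," *Nature Biotechnology*, 37, 773–782.

Pham, D.-T. and Cardoso, J.-F. (2001), "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Transactions on Signal Processing*, 49, 1837–1848.

Rigobon, R. (2003), "Identification through heteroskedasticity," *The Review of Economics and Statistics*, 85, 777–792.

Rothman, A. J., Levina, E., and Zhu, J. (2009), "Generalized thresholding of large covariance matrices," *Journal of the American Statistical Association*, 104, 177–186.

Su, C., Zhang, J., and Zhao, H. (2024), "Estimating cell-type-specific gene co-expression networks from bulk gene expression data with an application to Alzheimer's disease," *Journal of the American Statistical Association*, 119, 811–824.

Sutton, B. D. (2024), "Simultaneous diagonalization of nearly commuting Hermitian matrices: do-one-then-do-the-other," *IMA Journal of Numerical Analysis*, 44.

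Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Xie, D., Gui, L., and Wang, J. (2022), "Statistical inference for cell type deconvolution," arXiv:2202.06420.

Yu, Y., Wang, T., and Samworth, R. J. (2015), "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, 102, 315–323.

Zaitsev, K., Bambouskova, M., Swain, A., and Artyomov, M. N. (2019), "Complete deconvolution of cellular mixtures based on linearity of transcriptional signatures," *Nature Communications*, 10, 2209.

# Supplementary Materials

## A1 Proofs of Main Results

For the upper bounds, divide the data by $\gamma$, so that $\gamma=1$. Then

$$|\mu_j^{(k)}|\le1,\qquad \sigma^{(k)}_{jj}\le1,\qquad \mathbb Ex_{ij}^4\le1,\qquad \|\mathrm{Cov}(x_i)\|\le\Lambda.$$

Write $\epsilon_0=\sqrt{\log p/n}$ and $\zeta_{ij}=\bar x_{ij}-\pi_i^\top\mu_j$, and let $\mathbb A_I$ denote the average over $i\in I$. Constants may change from line to line.

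### A1.1 Technical Lemmas

We use two published inequalities. The first is Bernstein's inequality (Vershynin, 2018, Theorem 2.8.4). If $|I|\ge n/3$ and the $Y_i$ are independent with $|Y_i|\le b$ and $\mathbb EY_i^2\le v$, it gives

$$|\mathbb A_I(Y_i-\mathbb EY_i)|\le C(\sqrt v\,\epsilon_0+b\epsilon_0^2)\tag{S1}$$

with probability at least $1-2p^{-A-2}$.

The second is Theorem 2 of Yu et al. (2015). Let $V$ and $\hat V$ hold orthonormal eigenvectors of symmetric matrices $S$ and $\hat S$, for the same $r$ consecutive positions in the ordered spectrum. If these eigenvalues of $S$ are separated from its other eigenvalues by $g>0$, then some orthogonal $O$ satisfies

$$\|\hat VO-V\|_F\le2^{3/2}\sqrt r\,\|\hat S-S\|/g.\tag{S2}$$

The following lemmas are proved in Section A1.5.

**Lemma A1.1.** *Suppose that Assumption 1 holds, $\epsilon_0\le1$, and $I$ is nonrandom with $|I|\ge n/3$. There is an event $\mathcal E_I$ of probability at least $1-Cp^{-A}$ on which, for all $j,j',k,l$,*

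$$|\mathbb A_I\pi_{ik}\zeta_{ij}|\le C\epsilon_0,\qquad |\mathbb A_I\pi_{ik}\pi_{il}(\zeta_{ij}\zeta_{ij'}-\pi_i^\top D_{jj'}\pi_i)|\le C\epsilon_0,\qquad \mathbb A_I\zeta_{ij}^4\le C.$$

**Lemma A1.2.** *Let $\mathcal V$ contain the diagonal matrices. Suppose that $\mathbb A_I\pi_i\pi_i^\top\succeq(\phi/4)I_K$ and that $\mathbb A_I(\pi_i^\top T\pi_i)^2\ge(\phi/4)\|T\|_F^2$ for $T\in\mathcal V$. Fix $\kappa\ge1$ and let $\epsilon_0\le\epsilon\le c$. On $\mathcal E_I$, simultaneously for all covariates with $\|f_i\|\le\kappa$ and $\mathbb A_I\|f_i-\pi_i\|^2\le\kappa^2\epsilon^2$, the solutions of (3) are unique and*

$$\max_{j,j'}\|\hat T_{jj'}-D_{jj'}\|_F\le C\epsilon.$$

*Here $c$ and $C$ also depend on $\kappa$.*

**Lemma A1.3.** *Let $u_1,\dots,u_r$ be an orthonormal basis of an $r$-dimensional Euclidean space. For $e$ in a finite set, let $S_e=\sum_ks_{ek}u_ku_k^\top$, and let $\hat S_e$ be symmetric with $\|\hat S_e-S_e\|\le\varepsilon$. The vectors obtained by applying the splitting rule of Algorithm 1 to $\{\hat S_e\}$ can be numbered so that*

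$$\max_{e,k}\|\hat S_eo_k-s_{ek}o_k\|\le C_r\varepsilon,$$

*where $C_r$ depends only on $r$.*

### A1.2 Proof of Theorem 3.1

The argument follows the four steps of the algorithm. We show that the panels define a well-conditioned linear map, control the regression, remove the unknown map, and then threshold.

**Step 1.** Apply Hoeffding's inequality to $|I_1|$ and to the finitely many coefficients of the quadratic form in Assumption 4(a). With probability at least $1-Ce^{-c''n}$, for a constant $c''>0$, both halves contain at least $n/3$ samples and satisfy Assumption 4(a) with constant $\phi/4$. They then satisfy Assumption 3 with the same constant. For small $c$, the failure probability is at most $Cp^{-A}$. Fix such a split and work on $\mathcal E_{I_1}$.

Put $\Psi=\mathbb A_{I_1}\pi_i\pi_i^\top$ and $\bar\Sigma=\mathbb A_{I_1}\mathrm{Cov}(x_i)$. Expand $\bar x_{ij}=\pi_i^\top\mu_j+\zeta_{ij}$. Lemma A1.1 and $\sum_k\pi_{ik}=1$ give

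$$\|\hat G_1-M\Psi M^\top-\bar\Sigma\|_{\max}\le C\epsilon_0.$$

Every $y\in\mathcal Y=\{e_1,\dots,e_p\}\cup\mathcal W$ has $\ell_1$ norm one. Hence $b(y)=\Psi^{1/2}M^\top y$ satisfies $\|b(y)\|\le1$, and for $w\in\mathcal W$,

$$|y^\top\bar\Sigma w|\le(y^\top\bar\Sigma y)^{1/2}(w^\top\bar\Sigma w)^{1/2}\le\sqrt{\Lambda/d}.$$

Let $P_k$ project onto the orthogonal complement of $b(w_1),\dots,b(w_{k-1})$. We prove by induction on $k\le K$ that

$$|y^\top\hat G_kw-b(y)^\top P_kb(w)|\le C_k\epsilon\qquad\text{for all }y\in\mathcal Y,\ w\in\mathcal W.\tag{S3}$$

The case $k=1$ follows from the two preceding displays.

Assume (S3) for $k$. By Assumption 4(b), $\Gamma=d^{-1}\sum_{j\in J}b(e_j)b(e_j)^\top\succeq\vartheta I_K$, where $\vartheta=\theta\phi/4$. Since $P_k\ne0$,

$$\frac1{d^2}\sum_{j,j'\in J}|b(e_j)^\top P_kb(e_{j'})|\ \ge\ \frac1{d^2}\sum_{j,j'\in J}\{b(e_j)^\top P_kb(e_{j'})\}^2=\|P_k\Gamma P_k\|_F^2\ge\vartheta^2.$$

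Thus some row has average absolute entry at least $\vartheta^2$ over $J$. Matching its signs gives $j$ and $w\in\mathcal W$ with $b(e_j)^\top P_kb(w)\ge\vartheta^2$. For panels of size $d'<d$, keep its $d'$ largest absolute entries.

By (S3) and the maximality in (5), for small $\epsilon$,

$$\|P_kb(w_k)\|\ge b(e_{j_k})^\top P_kb(w_k)\ge\vartheta^2-2C_k\epsilon\ge\vartheta^2/2.\tag{S4}$$

It follows that $w_k^\top\hat G_kw_k\ge\vartheta^4/8$. Now compare the update in (5) with

$$P_{k+1}=P_k-\frac{P_kb(w_k)b(w_k)^\top P_k}{\|P_kb(w_k)\|^2}.$$

In the resulting expressions for $y^\top\hat G_{k+1}w$ and $b(y)^\top P_{k+1}b(w)$, corresponding factors are bounded and differ by at most $C_k\epsilon$. Both denominators are bounded below. This proves (S3) for $k+1$.

Put $L=W^\top M$. Gram–Schmidt orthogonalization and (S4) give $|\det(\Psi^{1/2}L^\top)|\ge(\vartheta^2/2)^K$. Also $\det\Psi\le1$, and the entries of $L$ lie in $[-1,1]$. Therefore

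$$\|L\|+\|L^{-1}\|\le C.\tag{S5}$$

**Step 2.** Condition on the data in $I_1$. For $i\in I_2$, the vector $W^\top x_i$ has mean $L\pi_i\in[-1,1]^K$, and each coordinate has variance at most $\Lambda/d$. Clipping cannot increase its distance from $L\pi_i$. So $Y_i=\|f_i-L\pi_i\|^2$ satisfies

$$Y_i\le4K,\qquad \mathbb EY_i\le K\Lambda/d,\qquad \mathbb EY_i^2\le4K^2\Lambda/d.$$

By (S1), $\mathbb A_{I_2}Y_i\le C\epsilon^2$ with probability at least $1-Cp^{-A}$. Intersect this event with $\mathcal E_{I_2}$.

By (S5), the covariates $L^{-1}f_i$ meet the conditions of Lemma A1.2. Replacing them by $f_i$ leaves the residuals $\hat z_{ij}$ unchanged. Because $\mathcal V$ contains all symmetric matrices, it replaces the fitted matrix $T$ by $BTB^\top$, where $B=L^{-\top}$. Hence

$$\max_{j,j'}\|\hat T_{jj'}-BD_{jj'}B^\top\|\le C\epsilon.\tag{S6}$$

**Step 3.** Let $\bar D=\mathrm{diag}(\bar\sigma_1,\dots,\bar\sigma_K)$ and $T_0=B\bar DB^\top$. Since $\sigma_0^2\le\bar\sigma_k\le1$, the eigenvalues of $T_0$ are bounded above and below. By (S6), $\|\hat T_0-T_0\|\le C\epsilon$. The maps $T\mapsto T^{\pm1/2}$ are Lipschitz on symmetric matrices with spectrum in a fixed compact subinterval of $(0,\infty)$, so

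$$\|\hat T_0^{\pm1/2}-T_0^{\pm1/2}\|\le C\epsilon.$$

The matrix $U=T_0^{-1/2}B\bar D^{1/2}$ satisfies $UU^\top=I_K$, and

$$\max_{j,j'}\|\hat S_{jj'}-U\bar D^{-1}D_{jj'}U^\top\|\le C\epsilon.\tag{S7}$$

Lemma A1.3 now provides a single numbering for which

$$\max_{j,j',k}\big\|\hat S_{jj'}o_k-(\sigma^{(k)}_{jj'}/\bar\sigma_k)o_k\big\|\le C\epsilon.\tag{S8}$$

In particular, $|\hat\sigma^{(k)}_{jj'}-\sigma^{(k)}_{jj'}/\bar\sigma_k|\le C\epsilon$.

**Step 4.** The factor $\bar\sigma_k$ cancels in (4). The map $(x,y,z)\mapsto x/\sqrt{yz}$ is Lipschitz when $x$ is bounded and $y,z$ are bounded below. Thus $\|\hat R^{(k)}-R^{(k)}\|_{\max}\le C_0\epsilon\le\lambda/2$.

An entry with $|R^{(k)}_{jj'}|\le\lambda/2$ is thresholded to zero, and every other entry has error at most $3\lambda/2$. This proves the claims about zeros and signs. It also gives

$$|\mathcal T_\lambda(\hat R^{(k)}_{jj'})-R^{(k)}_{jj'}|\le3\min(|R^{(k)}_{jj'}|,\lambda).$$

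For $r=1,2$ we have $\min(|t|,\lambda)^r\le|t|^q\lambda^{r-q}$. Sum over each row, and bound the spectral norm of a symmetric matrix by its largest absolute row sum. This yields (6). ∎

### A1.3 Proofs of Corollary 3.1 and Theorem 3.2

**Proof of Corollary 3.1.** Work on the event constructed above, and let $u_l$ be the columns of $U$. Multiplying (S8) by $u_l^\top$ and using (S7) gives

$$|u_l^\top o_k|\,\big|\sigma^{(l)}_{jj'}/\bar\sigma_l-\sigma^{(k)}_{jj'}/\bar\sigma_k\big|\le C\epsilon.$$

Maximizing over $j,j'$ shows that $|u_l^\top o_k|\le C\epsilon/\Delta_{\min}$ for $l\ne k$. The signs of the $o_k$ do not affect $\hat\pi_i$, so we may assume $\|o_k-u_k\|\le C\epsilon/\Delta_{\min}$.

Since $U^\top T_0^{1/2}L=\bar D^{1/2}$ and $\Delta_{\min}\le C$, Steps 2 and 3 imply

$$\mathbb A_{I_2}\|g_i-\bar D^{1/2}\pi_i\|^2\le C\epsilon^2/\Delta_{\min}^2.$$

The $g_i$ are bounded, and this display shows that the eigenvalues of $\mathbb A_{I_2}g_ig_i^\top$ are bounded below. The vector $a=\bar D^{-1/2}\mathbf 1$ satisfies $a^\top\bar D^{1/2}\pi_i=1$. The normal equations therefore give $\|\hat a-a\|\le C\epsilon/\Delta_{\min}$. As $\pi_{ik}=a_k(\bar D^{1/2}\pi_i)_k$, the claim follows. ∎

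**Proof of Theorem 3.2.** On $\mathcal E_{[n]}\cap\{\mathrm{MSE}\le\delta^2\}$, apply Lemma A1.2 with $\kappa=1$ and $\mathcal V$ the diagonal matrices. Its design conditions follow from Assumption 3. The lemma holds simultaneously for all covariates, so their dependence on the data is immaterial. We obtain $|\hat\sigma^{(k)}_{jj'}-\sigma^{(k)}_{jj'}|\le C\epsilon$, and Step 4 above finishes the proof. ∎

### A1.4 Proof of Theorem 3.3

Step 1 constructs admissible parameters. Step 2 treats the term $\log p/n$. Steps 3 and 4 treat the term $\delta^2$ by producing two different collections of networks with exactly the same data distribution. Throughout,

$$t_0=\frac1{4K},\qquad c_1=\min\left(\frac{\alpha}{4},\frac{t_0^3}{15}\right),\qquad b=\lfloor\Lambda/2\rfloor\ge\Lambda/4.$$

**Step 1.** *Correlation matrices.* Divide the genes into blocks of size $b$, leaving fewer than $b$ singletons. Let $R_0$ have unit diagonal, entries $1/2$ within blocks, and zeros elsewhere. Then $R_0\succ0$ and $\|R_0\|\le b$.

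Any linear combination of block indicators is an eigenvector of $R_0$ with eigenvalue $(1+b)/2$. For orthogonal vectors $y_l$ of this form,

$$\sum_ly_ly_l^\top\preceq\frac{2\max_l\|y_l\|^2}{b}R_0.\tag{S9}$$

Let $m_*$ be the largest multiple of $b$ not exceeding $s_p\epsilon^{-q}/2$. By (7) and $b\le s_p/2$,

$$m_*\ge s_p\epsilon^{-q}/4,\qquad m_*\epsilon\le2b,\qquad 2m_*\le p^{1-\alpha}.\tag{S10}$$

For $m\in\{b,m_*\}$, let $u_1,v_1,u_2,v_2,\dots$ be indicators of disjoint unions of blocks, each containing $m$ genes. Put $E_l=u_lv_l^\top+v_lu_l^\top$. Then $\|E_l\|=m$ and $\pm E_l\preceq u_lu_l^\top+v_lv_l^\top$.

Suppose that $0<\Delta\le\epsilon$, $\Delta m\le b/4$ and $\omega_l\in\{0,\pm1\}$. By (S9),

$$R_0/2\preceq R_0+\Delta\sum_l\omega_lE_l\preceq3R_0/2.\tag{S11}$$

The middle matrix has unit diagonal, and its row $\ell_q$ sums are at most $b+m\Delta^q\le s_p$. It therefore satisfies Assumption 2.

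*Means.* In Problem S, take $M=0$. In Problem U, let the $\mu^{(k)}$ be indicators of disjoint unions of $\lfloor d/(Kb)\rfloor$ blocks. For small $c$ we have $d\ge Kb$, so each union contains between $d/(2K)$ and $d/K$ genes. Thus Assumption 4(b) holds. In both problems, if $\delta>0$, the vector $\nu=\mu^{(1)}-\mu^{(2)}$ satisfies $\|\nu\|^2\le4b/\delta^2$, and (S9) gives

$$\nu\nu^\top\preceq8\delta^{-2}R_0.\tag{S12}$$

*Proportions.* For an integer $N\ge3$, put $h=t_0/N$. Draw $t$ uniformly from $\{-t_0+(2r-1)h:r\in[N]\}$. Independently, draw $\bar\pi$ uniformly from the part of the simplex where $\bar\pi_1=\bar\pi_2$ and $\min_k\bar\pi_k\ge2t_0$. Let $\Pi_N$ be the law of

$$\pi=\bar\pi+t(e_1-e_2).$$

All coordinates of $\pi$ are at least $t_0$.

The form $T\mapsto\mathbb E(\pi^\top T\pi)^2$ is positive definite. Indeed, a quadratic in $t$ with three zeros vanishes identically. So if the form vanishes at $T$, then $\pi^\top T\pi=0$ on a relatively open subset of the simplex, and homogeneity forces $T=0$. The same holds for the limit of $\Pi_N$ as $N\to\infty$. The smallest eigenvalue of the form is consequently at least some $2\phi_K>0$ for all $N\ge3$.

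Since $\epsilon\le c$ forces $n$ to be large, Hoeffding's inequality shows that $n$ independent draws from $\Pi_N$ satisfy Assumption 4(a), and hence Assumption 3, with probability at least $0.9$.

**Step 2.** Suppose that $\delta\le\epsilon_0$. We use unobserved rare events, a device familiar from heavy-tailed mean estimation (Devroye et al., 2016). Fix an admissible design, and set $\tilde\pi_i=\pi_i$ in Problem S. Take

$$m=m_*,\qquad r=\lfloor p/(2m)\rfloor\ge p^\alpha/2,\qquad \beta=c_1\epsilon^2,\qquad \Delta=c_1\epsilon.$$

Let the $\xi_{il}$ be independent, equal to $\pm1$ with probability $\beta/2$ each and zero otherwise. For $\omega\in\{\pm1\}^r$, put

$$x_i^{(1)}=\mu^{(1)}+Z_i+\epsilon^{-1/2}\sum_{l\le r}\xi_{il}(u_l+\omega_lv_l).$$

Here the $Z_i$ are independent centered Gaussian vectors with covariance $R_0-\Delta\sum_l(u_lu_l^\top+v_lv_l^\top)$, which is positive definite by (S9) and (S10). For $k\ge2$, take $x_i^{(k)}\sim N(\mu^{(k)},R_0)$. Then $R^{(1)}=R_0+\Delta\sum_l\omega_lE_l$ is admissible, and the fourth moments are bounded because $\beta\epsilon^{-2}=c_1$.

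For each $l$, all the $\xi_{il}$ vanish with probability

$$(1-\beta)^n\ge e^{-2n\beta}\ge p^{-4c_1}\ge p^{-\alpha}.$$

With probability at least $1-e^{-1/2}>1/3$, this happens for some $l$.

Draw $\omega$ uniformly. On that event, changing the sign of $\omega_l$ for the first such $l$ preserves both the prior and the data. It moves the parameter by at least $\Delta m$ in the loss $\ell$, because the old $R^{(1)}$ is at distance $2\Delta m$ from the new one and $\Delta m$ from $R_0$. By the triangle inequality, any estimator has loss at least $\Delta m/2\ge c_1s_p\epsilon^{1-q}/8$ with probability at least $1/6$.

**Step 3.** Now let $\delta>0$. We use one of two parameter choices:

- (i) $N=3$, $\beta=c_1\delta^2$, $a=\delta^{-1/2}$, $m=m_*$;
- (ii) $N=\lceil3/\delta\rceil$, $\beta=c_1$, $a=1$, $m=b$.

Write $u,v,E$ for $u_1,v_1,E_1$, and put

$$\Delta=\frac{\beta a^2h}{2t_0^2},\qquad H=h^2\nu\nu^\top+a^2(uu^\top+vv^\top).$$

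For both choices, (S9), (S10) and (S12) give

$$\frac{c_1\delta}{8t_0}\le\Delta\le\frac{c_1\delta}{6t_0},\qquad \Delta m\le\frac{c_1b}{3t_0},\qquad \beta H\preceq12c_1R_0,\qquad \beta a^4=c_1.\tag{S13}$$

For $\omega\in\{0,1\}$, set

$$\Sigma^{(1)}=R_0+\omega\Delta E,\qquad \Sigma^{(2)}=R_0-\omega\Delta E,\qquad \Sigma^{(k)}=R_0\quad(k\ge3).$$

By Step 1 these are admissible correlation matrices. The two collections are at distance $\Delta m$ in the loss $\ell$.

Fix $\pi=\bar\pi+t(e_1-e_2)$, and let $F(y)=1-y^2/t_0^2$. Draw three signs $(\eta,\xi,\xi')\in\{\pm1\}^3$ with probabilities

$$\tfrac18\{1-\omega\,\eta\,\xi\xi'\,\bar\pi_1F(t+\eta h)\}.\tag{S14}$$

Each sign has mean zero, and $\mathbb E\eta\xi=\mathbb E\eta\xi'=0$. Since $\pi_1^2-\pi_2^2=4\bar\pi_1t$,

$$\mathbb E\xi\xi'=\frac{\omega\bar\pi_1}{2}\{F(t-h)-F(t+h)\}=\frac{\omega h}{2t_0^2}(\pi_1^2-\pi_2^2).$$

Thus $\chi=\eta h\nu+a(\xi u+\xi'v)$ has mean zero and

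$$\beta\,\mathbb E\chi\chi^\top=\beta H+\omega\Delta(\pi_1^2-\pi_2^2)E.$$

Let $V=(\|\pi\|^2R_0-2\beta R_0-\beta H)/(1-\beta)$. With independent Gaussian terms, define the bulk sample by

$$x=\begin{cases}M\pi+\chi+N(0,2R_0)&\text{with probability }\beta,\\ M\pi+N(0,V)&\text{with probability }1-\beta.\end{cases}\tag{S15}$$

Its mean is $M\pi$, and its covariance is

$$\|\pi\|^2R_0+\omega\Delta(\pi_1^2-\pi_2^2)E=\sum_k\pi_k^2\Sigma^{(k)}.$$

We must check that $V\succeq0$ and that (S15) arises from independent cell types. Put $Y=\sum_{k\ge2}\pi_k^2\Sigma^{(k)}$. By (S11), $0\preceq Y\preceq2R_0$. By (S9) and (S13),

$$(1-\beta)V-Y=\pi_1^2R_0+\omega\Delta\pi_2^2E-2\beta R_0-\beta H\succeq(t_0^2-c_1/t_0-14c_1)R_0\succeq0.$$

Hence $V\succeq Y$. Take independent $x^{(k)}\sim N(\mu^{(k)},\Sigma^{(k)})$ for $k\ge2$. Independently, let $\pi_1(x^{(1)}-\mu^{(1)})$ equal $\chi+N(0,2R_0-Y)$ with probability $\beta$, and $N(0,V-Y)$ otherwise.

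Then (1) has law (S15), and $x^{(1)}$ has mean $\mu^{(1)}$ and covariance $\Sigma^{(1)}$. Since $\pi_1\ge t_0$ and $\beta a^4\le1$, all fourth moments are bounded in terms of $K$. Under choice (ii) the coordinates of $\chi$ are bounded, so the $\psi_1$ norms are bounded in terms of $K$ as well. Choose $\gamma_K$ to cover these bounds and those of Step 2.

Finally, set $\tilde\pi=\pi+\eta h(e_1-e_2)$ on the first branch of (S15), and $\tilde\pi=\pi$ on the second. This point lies in the simplex, and

$$\mathbb E\|\tilde\pi-\pi\|^2=2\beta h^2\le2c_1\delta^2\le0.01\delta^2.$$

By Markov's inequality, the accuracy requirement of Problem S holds for every fixed design.

**Step 4.** Draw $\pi\sim\Pi_N$. We claim that the law of $(x,\tilde\pi)$ does not depend on $\omega$. This is clear on the second branch of (S15). On the first branch, with $y=t+\eta h$,

$$\tilde\pi=\bar\pi+y(e_1-e_2),\qquad x=M\tilde\pi+a(\xi u+\xi'v)+N(0,2R_0).$$

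It therefore suffices to consider the law of $(y,\xi,\xi')$ given $\bar\pi$. An interior value of $y$ arises from the two pairs $(t,\eta)=(y-h,1)$ and $(y+h,-1)$. As $t$ is uniform, their terms involving $\omega$ in (S14) cancel. At the endpoints $y=\pm t_0$, that term vanishes because $F(y)=0$. This proves the claim.

Generate $n$ independent samples in this way. The data have the same law under both hypotheses. By the triangle inequality, any estimator has loss at least $\Delta m/2$ with probability at least $1/2$ under one of them. The design is inadmissible with probability at most $0.1$. Hence some fixed admissible design has conditional error probability at least $0.4$.

If $\delta\ge\epsilon_0$, then $\delta\ge\epsilon/\sqrt2$, and choice (i) gives $\Delta m/2\ge c's_p\epsilon^{1-q}$ by (S10) and (S13). Together with Step 2, this proves the first assertion. Choice (ii) gives $\Delta m/2\ge c'\Lambda\delta$ and proves the second, which is trivial when $\delta=0$. ∎

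### A1.5 Proofs of the Technical Lemmas

**Proof of Lemma A1.1.** Here $\tau=\epsilon_0^{-1/2}\ge1$. Let $z_{ij}=x_{ij}-\mathbb Ex_{ij}$. We have $|\zeta_{ij}|\le2\tau$, and both $\zeta_{ij}$ and $z_{ij}$ have $L^4$ norm at most 2. Also,

$$\|\zeta_{ij}-z_{ij}\|_{L^{4/3}}\le\big(\mathbb E|x_{ij}|^{4/3}\mathbf 1\{|x_{ij}|>\tau\}\big)^{3/4}\le\tau^{-2}=\epsilon_0.$$

Hölder's inequality yields $|\mathbb E\zeta_{ij}|\le\epsilon_0$ and $|\mathbb E\zeta_{ij}\zeta_{ij'}-\pi_i^\top D_{jj'}\pi_i|\le4\epsilon_0$.

Apply (S1) to $\pi_{ik}\zeta_{ij}$, $\pi_{ik}\pi_{il}\zeta_{ij}\zeta_{ij'}$ and $\zeta_{ij}^4$. The respective values of $(b,v)$ are $(2\tau,4)$, $(4\tau^2,16)$ and $(16\tau^4,256\tau^4)$. The deviations are at most $C\epsilon_0$, $C\epsilon_0$ and $C$. A union bound over $O(p^2)$ averages completes the proof. ∎

**Proof of Lemma A1.2.** We have $\mathbb A_I\|f_i-\pi_i\|\le\kappa\epsilon$, and all covariates are bounded. The normalized Gram operators of both regressions therefore differ by at most $C\epsilon$ from those built from $\pi_i$. For small $c$, their eigenvalues are at least $\phi/8$.

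The first normal equation reads

$$(\mathbb A_If_if_i^\top)(\hat\beta_j-\mu_j)=\mathbb A_I\pi_i\zeta_{ij}+\mathbb A_I(f_i-\pi_i)\zeta_{ij}+\mathbb A_If_i(\pi_i-f_i)^\top\mu_j.$$

By Lemma A1.1 and the Cauchy–Schwarz inequality, each term on the right has norm at most $C\epsilon$. Thus $\|\hat\beta_j-\mu_j\|\le C\epsilon$. Since $\hat z_{ij}-\zeta_{ij}=\pi_i^\top\mu_j-f_i^\top\hat\beta_j$, we get $\mathbb A_I(\hat z_{ij}-\zeta_{ij})^2\le C\epsilon^2$. Another use of Cauchy–Schwarz gives

$$\mathbb A_I|\hat z_{ij}\hat z_{ij'}-\zeta_{ij}\zeta_{ij'}|\le C\epsilon.$$

Put $\hat r_i=\hat z_{ij}\hat z_{ij'}-f_i^\top D_{jj'}f_i$ and $r_i=\zeta_{ij}\zeta_{ij'}-\pi_i^\top D_{jj'}\pi_i$. Then $\mathbb A_I|\hat r_i-r_i|\le C\epsilon$, and the fourth-moment bound in Lemma A1.1 gives $\mathbb A_Ir_i^2\le C$.

As $D_{jj'}\in\mathcal V$, the second normal equation implies $\|\hat T_{jj'}-D_{jj'}\|_F\le C\|\mathbb A_If_if_i^\top\hat r_i\|_F$. Now

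$$\mathbb A_If_if_i^\top\hat r_i=\mathbb A_If_if_i^\top(\hat r_i-r_i)+\mathbb A_I(f_if_i^\top-\pi_i\pi_i^\top)r_i+\mathbb A_I\pi_i\pi_i^\top r_i.$$

Each term has Frobenius norm at most $C\epsilon$: the first by boundedness of $f_i$, the second by Cauchy–Schwarz, and the third by Lemma A1.1. ∎

**Proof of Lemma A1.3.** We use induction on $r$. Let $\rho$ be the largest spread among the $\hat S_e$. By Weyl's inequality,

$$|s_{ek}-s_{el}|\le\rho+2\varepsilon\qquad\text{for all }e,k,l.\tag{S16}$$

If $\rho\le8r\varepsilon$, then $\|\hat S_e-s_{ek}I\|\le(8r+3)\varepsilon$, and any orthonormal basis satisfies the conclusion. This includes the case $r=1$.

Otherwise, the selected matrix $\hat S_{e^*}$ is cut at a gap of at least $\rho/r$. Order the $u_k$ by the values $s_{e^*k}$. At the same position, $S_{e^*}$ has a gap of at least $\rho/r-2\varepsilon\ge\rho/(2r)$. Apply (S2) to both groups of eigenvectors. We obtain orthonormal bases of the two new subspaces whose union $u'_1,\dots,u'_r$ satisfies $\|u'_k-u_k\|\le C\varepsilon/\rho$, with $C$ depending only on $r$.

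Define $S'_e=\sum_ks_{ek}u'_k(u'_k)^\top$. Both bases resolve the identity, so

$$S'_e-S_e=\sum_k(s_{ek}-s_{e1})\{u'_k(u'_k)^\top-u_ku_k^\top\}.$$

By (S16), this matrix has norm at most $C(\rho+2\varepsilon)\varepsilon/\rho\le C\varepsilon$. Hence $\|\hat S_e-S'_e\|\le C\varepsilon$ for every $e$.

Let $P$ project onto either new subspace. This subspace is invariant under every $S'_e$, and the compression of $\hat S_e$ is within $C\varepsilon$ of the restriction of $S'_e$. By induction, the output vectors in this subspace can be matched with its indices $k$ so that $\|P\hat S_eo_k-s_{ek}o_k\|\le C\varepsilon$ for all $e$. Finally,

$$\|(I-P)\hat S_eo_k\|=\|(I-P)(\hat S_e-S'_e)o_k\|\le C\varepsilon.$$

Adding the last two bounds proves the lemma. ∎

### A1.6 Further discussion of Assumption 4(a)

Taking $T$ diagonal in Assumption 4(a) gives the second condition of Assumption 3. Taking $T=aa^\top$ with $\|a\|=1$, and using $(a^\top\pi_i)^2\ge(a^\top\pi_i)^4$, gives the first.

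A nonzero quadratic form vanishes only on a null subset of the simplex. For any fixed density on the simplex, such as a Dirichlet density, $T\mapsto\mathbb E(\pi^\top T\pi)^2$ is therefore positive definite. By Hoeffding's inequality, independent draws satisfy Assumption 4(a) for some $\phi>0$, except with exponentially small probability. The density may vanish near the entire boundary, so no sample needs to be nearly pure.

Assumption 3 does not suffice when the proportions are unknown. Take $K=2$ and Gaussian profiles with unit variances. Give half of the samples proportions $(3/4,1/4)$ and the other half $(1/4,3/4)$. The same data distribution arises from pure samples of two Gaussian cell types with means $(3\mu^{(1)}+\mu^{(2)})/4$ and $(\mu^{(1)}+3\mu^{(2)})/4$, variances $5/8$, and correlation matrices

$$(9R^{(1)}+R^{(2)})/10\qquad\text{and}\qquad(R^{(1)}+9R^{(2)})/10.$$

Both designs satisfy Assumption 3. Assumptions 1, 2 and 4(b) pass from the first model to the second up to constant factors. Yet the two pairs of networks differ whenever $R^{(1)}\ne R^{(2)}$.
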